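# Stochastic error whitening with noisy data: a counterexample to convergence in the mean, and two corrected algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Rao, Erdogmus, Rao, and Principe (2003) states that the EWC-LMS algorithm converges in the mean to the true weights from noisy data, provided that its step size obeys an explicit bound. We show that this theorem is false. In a one-tap example, the bound holds at every update, yet the weight never exceeds four fifths of its true value. We then prove two replacements. If the sign of the instantaneous cost is replaced by the matrix sign of the Hessian, assumed nonsingular, the original bound does give convergence in the mean, for independent data windows, independent noises and deterministic, non-summable steps. For stationary ergodic data with a nonsingular lagged input correlation matrix, a second algorithm, with linear complexity and steps $1/k$, converges almost surely.

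*Keywords:* Error whitening criterion; LMS; Noisy input; Convergence in the mean; Counterexample

## 1. Introduction

Additive input noise biases the filter that minimizes the mean squared error, because the noise power enters the input covariance matrix (Haykin, 1996). White noise does not affect correlations at sufficiently large lags, a fact long used by instrumental variable methods (Söderström & Stoica, 1983). The error whitening criterion (EWC) uses it by driving a lagged autocorrelation of the error to zero. Rao, Erdogmus, Rao, and Principe (2003) derived an online algorithm, EWC-LMS, from this criterion. Their main result, Theorem 2 of that paper, asserts that the algorithm converges in the mean to the true weights when the data are noisy.

We set out to simplify the proof of that theorem, but **the theorem is false as stated, so no proof at full strength exists**. We give instead a short disproof, and convergence proofs for modified algorithms under stated assumptions. The failure comes from multiplying a stochastic gradient by a sign computed from the same sample. Bias caused by stochastic signs is known for other algorithms (Karimireddy, Rebjock, Stich, & Jaggi, 2019), but we know of no earlier counterexample for EWC-LMS.

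Our positive results build on existing ideas. The expansion of the squared weight error is the one used by Rao et al. (2003). Their step-size bound has the form of a stochastic Polyak step (Oberman & Prazeres, 2019). Reversing the gradient along directions of negative curvature is familiar from saddle-free Newton methods (Dauphin et al., 2014). Our second algorithm applies the gradient temporal-difference construction of Sutton, Szepesvári, and Maei (2008) to a delayed-input instrument. Its convergence is an instance of classical linear stochastic approximation (Kouritzin, 1996; Walk & Zsidó, 1989), for which we include a direct proof.

Section 2 fixes the notation and states the original claim, and Section 3 disproves it. Section 4 treats the corrected algorithms. Section 5 compares the algorithms on the counterexample, and Section 6 concludes.

## 2. Error whitening criterion

An unknown filter $w_T\in\mathbb R^M$ produces $d_k=x_k^Tw_T$. A system shorter than the adaptive filter is padded with zeros. We observe $\hat x_k=x_k+v_k$ and $\hat d_k=d_k+u_k$.

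Throughout, the signals are jointly stationary with finite fourth moments, and $E d_k^2>0$. The noises are zero-mean, white, and uncorrelated at all lags with each other and with $x$. We write $Eu_k^2=\sigma_u^2\ge0$ and $E[v_kv_k^T]=\sigma_v^2I$, with $\sigma_v>0$. We fix a lag $L\ge M$, so that $E[v_kv_{k-L}^T]=0$. Initial weights are deterministic.

For a weight vector $w$, put $\varepsilon=w_T-w$ and $\hat e_k(w)=\hat d_k-\hat x_k^Tw$. Abbreviate $a=\hat e_k(w)$ and $b=\hat e_{k-L}(w)$. The instantaneous cost, with the parameter $\beta=-1/2$ of Rao et al., and its gradient direction are

$$q_k(w)=a^2-\tfrac12(a-b)^2,\qquad g_k(w)=-\tfrac12\nabla q_k(w)=\tfrac12(a+b)\hat x_k+\tfrac12(a-b)\hat x_{k-L}. \tag{1}$$

Let $C=E[x_kx_{k-L}^T]$ and $H=(C+C^T)/2$. By stationarity, $a^2-b^2$ and $a\hat x_k-b\hat x_{k-L}$ have mean zero. The remaining terms in Eq. (1) are products at lag $L$, whose means are unaffected by noise. Hence

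$$E\,q_k(w)=\varepsilon^TH\varepsilon,\qquad E\,g_k(w)=H\varepsilon. \tag{2}$$

The EWC-LMS algorithm and its step-size bound, Eqs. (7) and (10) of Rao et al., are

$$w_{k+1}=w_k+\eta_k\operatorname{sign}(q_k(w_k))\,g_k(w_k), \tag{3}$$

$$0<\eta_k<\frac{2\,|E\,q_k|}{E\|g_k\|^2}. \tag{4}$$

**Claim** (Rao et al., 2003, Theorem 2). *If the step size satisfies (4), then the iterates of (3) satisfy $E\,w_k\to w_T$.*

The expectations in (4) can be read in two ways. In the *frozen* reading, which is the one described in the original proof, they are computed for fixed $w$ and then evaluated at $w=w_k$. In the *averaged* reading, they are the full expectations of $q_k(w_k)$ and $\|g_k(w_k)\|^2$. We cover both.

Two further assumptions will be used only where stated:

- *Independent noises:* the three pairs $(x_k,x_{k-L})$, $(u_k,v_k)$ and $(u_{k-L},v_{k-L})$ are mutually independent.
- *Independent windows:* each update uses a fresh, independent copy of these three pairs. The alternative is to use *successive windows* of one data stream.

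## 3. Convergence analysis

Consider the following system. Let $M=L=1$, $w_T=1$ and $u_k=0$. The input $x_k=\pm1$ is the stationary Markov chain that changes sign with probability $1/4$. The noise samples $v_k=\pm3$ are equiprobable, independent of one another and independent of $x$.

Here $C=H=1/2$, so the full-rank assumption of Rao et al. holds. The input SNR, about $-9.5$ dB, lies within the range of their identification experiments, which also use a clean desired signal.

**Theorem 1.** *Run EWC-LMS on this system from $w_0=0$, with successive or independent windows.*

*(a) If the steps satisfy the frozen bound (4) at every update, then $w_k\le4/5$ for all $k$ on every sample path.*

*(b) Every constant step $0<\eta\le1/20000$ satisfies (4) at every update, in both readings.*

*Hence the Claim is false.*

**Proof.** Put $s_k=x_kx_{k-1}$ and $z_k=x_kv_k/3$. These signs are mutually independent, with $Es_k=1/2$ and $Ez_k=0$. Write $s=s_k$ and $\tau=s_kz_kz_{k-1}$. Let $\kappa=z_k$ if $s=1$, and $\kappa=-z_{k-1}$ otherwise. Substituting $\hat e_k(w)=x_k(\varepsilon-3wz_k)$ in Eq. (1), with $\varepsilon=1-w$, gives

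$$q_k=s\varepsilon^2-6\kappa\varepsilon w+9\tau w^2,\qquad g_k=s\varepsilon+3\kappa(\varepsilon-w)-9\tau w. \tag{5}$$

Given $s$, the pair $(\kappa,\tau)$ is uniform on $\{\pm1\}^2$. Thus $Eq_k=\varepsilon^2/2$, and

$$G:=Eg_k^2=\varepsilon^2+9(\varepsilon-w)^2+81w^2=9\varepsilon^2+(\varepsilon-9w)^2+9w^2\ge9\varepsilon^2.$$

The frozen bound reads $\eta_k<\varepsilon^2/G$. Also $g_k^2\le3G$ for every sample, by the Cauchy–Schwarz inequality.

(a) Suppose that $w=w_k\le4/5$. If $w\ge1/2$, then $0<\varepsilon\le w$, so the first two terms of $q_k$ total at most $7w^2$ in absolute value. Hence $\operatorname{sign}(q_k)=\tau$, and

$$\operatorname{sign}(q_k)\,g_k\le\varepsilon+3(w-\varepsilon)-9w<0. \tag{6}$$

The weight therefore decreases. If $w<1/2$, the update has size

$$\eta_k|g_k|\le\frac{\varepsilon^2\sqrt{3G}}{G}\le\frac{\varepsilon}{\sqrt3}<\frac35\,\varepsilon,$$

so the new error exceeds $2\varepsilon/5>1/5$. In both cases $w_{k+1}\le4/5$.

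(b) For $w\le4/5$ we have $|w|\le4\varepsilon$ and $|\varepsilon-w|\le3\varepsilon$, so $|g_k(w)|\le46\varepsilon$. The frozen bound is then at least $1/46^2>\eta$. By the induction in (a), it holds at every update.

The two readings agree at $k=0$. For $k\ge1$, we have $|w_k-w_{k-1}|\le46\eta\varepsilon_{k-1}$, and so $|g_k|\le47\varepsilon_{k-1}$ between these two weights. Since $q_k'=-2g_k$,

$$|q_k(w_k)-q_k(w_{k-1})|\le2\cdot47\cdot46\,\eta\,\varepsilon_{k-1}^2\le\tfrac14\varepsilon_{k-1}^2.$$

The weight $w_{k-1}$ is independent of $(s_k,z_k,z_{k-1})$, so $Eq_k(w_{k-1})=\frac12E\varepsilon_{k-1}^2$. Therefore $Eq_k(w_k)\ge\frac14E\varepsilon_{k-1}^2$, and the averaged bound is at least $1/(2\cdot47^2)>\eta$. □

Observe that Eq. (6) does not involve the step size: on $[1/2,1)$, every update moves away from the true weight. This locates the error in the original argument. Between their Eqs. (12) and (13), Rao et al. replace $\operatorname{sign}(q_k)\,\varepsilon^Tg_k$ by its upper bound $|\varepsilon^Tg_k|$. The result is a necessary condition for descent, which is then used as a sufficient one. Without noise, $\varepsilon^Tg_k=q_k$ and the two expressions coincide. In Eq. (6), they have opposite signs.

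The original proof also asserts that $w_T$ is a stationary point and that $E\|\varepsilon_k\|^2\to0$. With Gaussian noise, both assertions fail for every filter length and every finite SNR.

**Theorem 2.** *Assume independent noises, with $(u_k,v_k)$ jointly Gaussian, and let $h_k=\operatorname{sign}(q_k)\,g_k$. Then*

$$E\,h_k(w_T)=-\frac{2\sqrt2}{\pi}\,\sigma_v^2\,w_T\ne0. \tag{7}$$

*Consequently, EWC-LMS does not converge to $w_T$ in mean square for any deterministic positive steps with $\sum\eta_k=\infty$.*

**Proof.** At $w_T$, the errors $a$ and $b$ are independent $N(0,\sigma^2)$ variables, with $\sigma^2=\sigma_u^2+\sigma_v^2\|w_T\|^2$. They are independent of $(x_k,x_{k-L})$. The terms of $h_k$ containing the clean input are odd in $(a,b)$, so they have mean zero. Gaussian regression gives

$$E[v_k\mid a,b]=-\frac{\sigma_v^2a}{\sigma^2}w_T,\qquad E[v_{k-L}\mid a,b]=-\frac{\sigma_v^2b}{\sigma^2}w_T.$$

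Since $\frac12(a+b)a+\frac12(a-b)b=q_k$, we get $Eh_k(w_T)=-\sigma_v^2w_T\,E|q_k|/\sigma^2$. In polar coordinates $(R,\varphi)$ for $(a,b)$, we have $q_k=R^2\sin(2\varphi+\pi/4)/\sqrt2$. Thus $E|q_k|=2\sqrt2\,\sigma^2/\pi$, which proves Eq. (7).

Suppose that $E\|\varepsilon_k\|^2\to0$. The map $g_k$ is affine with stationary, square-integrable coefficients, so $E\|g_k(w_k)-g_k(w_T)\|\to0$. Likewise, $q_k(w_k)-q_k(w_T)\to0$ in probability. As $q_k(w_T)$ has a fixed law with no atom at zero, the two signs agree with probability tending to one. As $g_k(w_T)$ has a fixed integrable law, $Eh_k(w_k)$ tends to the vector in Eq. (7). Summing Eq. (3) now gives $w_T^TEw_k\to-\infty$, a contradiction. □

For comparison, the mean LMS direction at the true weights is $E[\hat e_k(w_T)\hat x_k]=-\sigma_v^2w_T$. EWC-LMS retains about 90% of this drift.

## 4. Algorithm extensions

By Eq. (2), the direction $g_k$ is itself unbiased by noise. A sign is needed only because $H$ may have negative eigenvalues. We give two other ways of handling them.

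*Matrix sign of the Hessian.* Suppose that $H$ is nonsingular. Let $S$ and $|H|$ be obtained from $H$ by replacing each eigenvalue by its sign and by its absolute value, respectively. Then $S$ is orthogonal and $SH=|H|$. Consider

$$w_{k+1}=w_k+\eta_k\,S\,g_k(w_k). \tag{8}$$

This algorithm requires $S$ to be known. When $H$ is definite, $S$ is simply $\pm I$.

**Theorem 3.** *Assume independent noises, independent windows and nonsingular $H$. Let the steps be deterministic, with $\sum\eta_k=\infty$; constant steps are allowed. If they satisfy (4) at every update of (8), in either reading, then $E\,w_k\to w_T$.*

**Proof.** By Eq. (2) and the independence of the windows,

$$E\|\varepsilon_{k+1}\|^2=E\|\varepsilon_k\|^2-2\eta_kE[\varepsilon_k^T|H|\varepsilon_k]+\eta_k^2E\|g_k(w_k)\|^2. \tag{9}$$

Since $|\varepsilon^TH\varepsilon|\le\varepsilon^T|H|\varepsilon$, either reading of (4) gives $E\|\varepsilon_k\|^2\le K:=\|\varepsilon_0\|^2$ for all $k$.

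Fix a unit eigenvector $f$ of $H$, with eigenvalue $\pm\lambda$, where $\lambda>0$. The variance of $p=f^Tg_k(w)$ is a nonnegative polynomial of degree at most two in $w$, so it attains a minimum $c$. We first check that $c>0$.

Suppose that $p$ is almost surely constant for some $w$, and put $n=u_k-v_k^Tw$. In the covariance of $p$ with $n\,f^Tv_{k-L}$, only terms of $p$ containing noise from both times survive. Hence

$$0=2\operatorname{Cov}(p,\;n\,f^Tv_{k-L})=\sigma_v^2(\sigma_u^2+\sigma_v^2\|w\|^2)+(E[n\,f^Tv_k])^2.$$

This forces $w=0$ and $\sigma_u=0$. But then the variance of $p$ given the clean inputs is $\sigma_v^2(d_k^2+d_{k-L}^2)/2$, which has positive mean. This contradiction proves $c>0$.

Let $m_k$ and $V_k$ be the mean and variance of $f^T\varepsilon_k$, so that $m_k^2+V_k\le K$. Conditioning on $w_k$ gives

$$m_{k+1}=(1-\lambda\eta_k)m_k,\qquad V_{k+1}\ge(1-\lambda\eta_k)^2V_k+c\eta_k^2. \tag{10}$$

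If some $m_k$ vanishes, so do all later ones. If $\sum\eta_k^2<\infty$, then $\eta_k\to0$, and $\sum\eta_k=\infty$ gives $m_k\to0$. In the remaining case, dividing by $m_{k+1}^2$ yields

$$\frac{V_{k+1}}{m_{k+1}^2}\ge\frac{V_k}{m_k^2}+\frac{c\eta_k^2}{K}.$$

Thus $K/m_k^2\ge V_k/m_k^2\to\infty$, and again $m_k\to0$. The eigenvectors span $\mathbb R^M$, so $E\varepsilon_k\to0$. □

Note that for a constant step, Eq. (10) also shows that $0<\eta<2/\|H\|$ suffices, whether or not (4) holds.

Eq. (9) also gives a rate, in the manner of Oberman and Prazeres (2019). Let $w_0\ne w_T$ and $D_k=E\|\varepsilon_k\|^2$, and choose $\eta_k=E[\varepsilon_k^T|H|\varepsilon_k]/E\|g_k(w_k)\|^2$. For definite $H$, this is half the averaged bound (4). Then $D_k$ decreases, so $E\|g_k(w_k)\|^2$ stays bounded, and Eq. (9) gives $D_{k+1}\le D_k-c'D_k^2$ for some $c'>0$. Hence $1/D_{k+1}\ge1/D_k+c'$, and $D_k=O(1/k)$.

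*Dependent data and unknown Hessian.* Both independence assumptions can be dropped if we use decreasing steps and ask for almost sure convergence. Knowledge of $S$ can be dropped too. Following Sutton et al. (2008), let an auxiliary vector $y_k$ track $E[\hat e_k(w)\hat x_{k-L}]=C^T\varepsilon$:

$$y_{k+1}=y_k+\eta_k\big(\hat e_k(w_k)\,\hat x_{k-L}-y_k\big),\qquad w_{k+1}=w_k+\eta_k\,\hat x_k\,(\hat x_{k-L}^Ty_k). \tag{11}$$

This algorithm uses only the observed data and costs $O(M)$ operations per sample.

**Theorem 4.** *Let the signals be jointly stationary and ergodic. Use successive windows, any initial values, and $\eta_k=1/k$ for $k\ge1$. Then $w_k\to w_T$ almost surely for (8) if $H$ is nonsingular, and for (11) if $C$ is nonsingular.*

**Proof.** Both recursions have the form

$$\xi_{k+1}=\xi_k-\frac1k(A_k\xi_k+r_k),$$

where $(A_k,r_k)$ is stationary, ergodic and integrable, and $Er_k=0$. For (8), $\xi=\varepsilon$ and $A:=EA_k=|H|$. For (11), $\xi=(\varepsilon,y)$ and

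$$A=\begin{pmatrix}0&C\\-C^T&I\end{pmatrix}.$$

A singular value decomposition of $C$ splits this matrix into $2\times2$ blocks with trace $1$ and positive determinant. In both cases, therefore, all eigenvalues of $A$ have positive real part.

The matrix $P=\int_0^\infty e^{-tA^T}e^{-tA}\,dt$ is positive definite and satisfies $A^TP+PA=I$. In the norm $(\xi^TP\xi)^{1/2}$, used for the rest of the proof, it follows that $\|I-tA\|\le1-\gamma t$ for some $\gamma>0$ and all small $t>0$. Put $\mu_k=\|A_k\|+\|r_k\|$ and $\mu=E\mu_k$. Fix such a $t$ with $2\mu t\le1$ and $18\mu^2t\le\gamma$, and write $j'=\lceil e^tj\rceil$.

The ergodic theorem and summation by parts give, almost surely as $j\to\infty$,

$$\sum_{j\le k<j'}\frac{A_k}{k}\to tA,\qquad\sum_{j\le k<j'}\frac{r_k}{k}\to0,\qquad\sum_{j\le k<j'}\frac{\mu_k}{k}\to\mu t.$$

For large $j$, the last sum is at most $2\mu t$. Iterating $\|\xi_{k+1}-\xi_k\|\le(\mu_k/k)(1+\|\xi_k\|)$ then gives

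$$\|\xi_k-\xi_j\|\le(e^{2\mu t}-1)(1+\|\xi_j\|)\le4\mu t\,(1+\|\xi_j\|),\qquad j\le k\le j'. \tag{12}$$

Sum the recursion over this block, and use Eq. (12) to replace each $\xi_k$ by $\xi_j$:

$$\|\xi_{j'}-(I-tA)\xi_j\|\le\big(8\mu^2t^2+o(1)\big)(1+\|\xi_j\|).$$

Hence $\|\xi_{j'}\|\le(1-\gamma t/2)\|\xi_j\|+9\mu^2t^2$ for large $j$. Along the endpoints of consecutive blocks, the upper limit of $\|\xi_j\|$ is thus at most $18\mu^2t/\gamma\le1$. By Eq. (12),

$$\limsup_k\|\xi_k\|\le18\mu^2t/\gamma+8\mu t.$$

Letting $t\to0$ along a sequence completes the proof. □

The condition on $C$ for algorithm (11) is exactly the full-rank assumption of Rao et al.

## 5. System identification example

*Comparison of the algorithms.* For the system of Section 3, the true weight is $1$ and the Wiener solution is $E[\hat d_k\hat x_k]/E\hat x_k^2=1/10$. EWC-LMS, started at zero and obeying the frozen bound, never exceeds $4/5$. With steps $1/k$, algorithms (8) and (11) both converge almost surely to $1$. Here $S=1$, so (8) is EWC-LMS with the sign deleted.

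*Constant steps on a single stream.* Dependent data can bias even a linear recursion with a constant step (Huo, Chen, & Xie, 2022), and this happens here. Run (8) on successive windows with a constant $\eta>0$, and put $m_k=E\varepsilon_k$ and $\ell_k=E[z_{k-1}\varepsilon_k]$. Given the data before time $k$, the triple $(s,\kappa,\tau)$ has mean $(1/2,\,-z_{k-1}/4,\,0)$, and $z_k(s,\kappa,\tau)$ has mean $(0,\,3/4,\,z_{k-1}/2)$. Eq. (5) therefore gives

$$m_{k+1}=m_k-\tfrac12\eta\,(m_k-3\ell_k),\qquad\ell_{k+1}=\tfrac94\eta\,(1-2m_k-2\ell_k).$$

If $m_k\to0$, the first equation forces $\ell_k\to0$, which contradicts the second. So no constant step makes (8) asymptotically unbiased on this stream. This is why Theorem 4 uses decreasing steps.

## 6. Conclusions

The published step-size bound does not make EWC-LMS converge in the mean to the true weights. With independent Gaussian noises, those weights are not even a stationary point of the mean update. The cause is the instantaneous sign, since the mean of the gradient itself is unaffected by white noise.

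With the matrix sign of a nonsingular Hessian in its place, the same bound yields convergence in the mean for independent windows, independent noises and deterministic, non-summable steps. For stationary ergodic data, algorithm (11) with steps $1/k$ identifies the filter almost surely, at linear cost and under the original rank condition.
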